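\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\PE}{PE}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\kC}{\kappa^{\mathrm{C}}}
\newcommand{\kR}{\kappa^{\mathrm{VR}}}

\title{The Sharp Truncation Threshold for Persistent Entropy as a Phase Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic entropy gap of Guti\'errez-del-Pozo, Rucco and Paluzo-Hidalgo
requires that bars shorter than a fixed cutoff be discarded. We determine how far
this cutoff can be lowered. Sample $N$ points from a closed $d$-manifold with
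minimum density $\rho$, and truncate at $(t\log N/N)^{1/d}$. Persistent entropy
converges to that of the manifold when $\kappa\rho t>1-1/d$, where $\kappa$ is the
least volume of a Euclidean hole that supports a bar of length one. Below this
value it grows like $(1-\kappa\rho t)\log N$, and the gap between a dispersed and a
condensed shape can tend to $-\infty$. The threshold lies strictly below the cutoff
at which the diagram size becomes bounded. The result holds over every field, for
Vietoris--Rips diagrams in degrees $0$ and $1$ and for \v{C}ech diagrams in every
degree below $d$. We evaluate $\kappa$ exactly, except for Vietoris--Rips loops,
where we locate the critical cutoff within a factor $2/\sqrt3$ in every dimension.
\end{abstract}

\section{Introduction}

When a system changes phase, the point cloud formed by its states often changes
shape. Persistent entropy~\cite{chin} records such a change in one number, the
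Shannon entropy of the normalized bar lengths of the cloud. Guti\'errez-del-Pozo,
Rucco and Paluzo-Hidalgo~\cite{source} proved that this number separates two phases
by an explicit gap if persistence is shared among many bars in one phase and
concentrated in a few bars of a small diagram in the other. They applied the
criterion to Vietoris--Rips diagrams, in degree $1$ for convolutional filters and in
degree $0$ for the Kuramoto and Vicsek models.

Each of those applications begins by deleting the bars shorter than a hand-picked
cutoff, and the asymptotic statement \cite[Corollary~1]{source} keeps the cutoff
fixed as the sample grows. A fixed cutoff erases every genuine feature below it,
however much data is available, so one would like to let it tend to zero. If it does
so too quickly, sampling noise takes over the entropy.

Earlier work describes the two extremes. By bottleneck stability, a large multiple
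of $(\log N/N)^{1/d}$ removes all the noise from a sample of a
$d$-manifold~\cite{fasy}. Without truncation, total persistence has order
$N^{1-1/d}$, by the laws of large numbers of Divol and Polonik~\cite{dp} and of
Arnal, Cohen-Steiner and Divol~\cite{acd}. Thomas~\cite{thomas} obtained the related
logarithmic growth of persistent entropy for stationary time series. Between these
extremes one has to count unusually long noise bars. The longest additive lifetime
was found by Penrose~\cite{penrose} in degree $0$, and by Chenavier and
Hirsch~\cite{ch} for \v{C}ech complexes in degree $d-1$. The results of
\cite{bks,hlo,bs} reach intermediate degrees, but they concern the ratio of death to
birth, or a sparse regime, and do not give this count.

In this paper we carry out the count and find the exact point at which truncated
persistent entropy stops measuring shape.

\paragraph{Contributions of this work.}
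First, Theorem~\ref{thm:main} shows that truncation at $(t\log N/N)^{1/d}$ produces
three regimes. They are governed by $\tau=\kappa\rho t$, where $\rho$ is the minimum
of the sampling density and $\kappa$ is a geometric constant.
\begin{center}
\begin{tabular}{lll}
\hline
Range & Number of bars & Persistent entropy\\
\hline
$0<\tau<1-1/d$ & $N^{1-\tau+o(1)}$ & $(1-\tau+o(1))\log N$\\
$1-1/d<\tau<1$ & $N^{1-\tau+o(1)}$ & converges to that of the manifold\\
$\tau>1$ & bounded & converges to that of the manifold\\
\hline
\end{tabular}
\end{center}

Second, we deduce how far the entropy gap of \cite{source} extends. It survives
throughout the middle regime, where the hypothesis of bounded diagram size fails.
Below that regime it can be reversed, for every pair of shapes, by rescaling one of
them (Corollary~\ref{cor:gap}). Moreover, dilating a single point cloud produces a
discontinuous entropy transition with an unbounded certified gap
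(Corollary~\ref{cor:dilation}).

Third, we evaluate $\kappa$ (Section~\ref{sec:constant}). For \v{C}ech loops in
dimension three, for example, the cheapest hole is a horn torus and $\kappa=2\pi^2$.
The tool is a volume inequality for neighborhoods of linked sets. An inequality of
this form appears in Gromov's treatment of the Gehring link
problem~\cite{gromov17}, where it is deduced from the mod $2$ waist inequality and a
theorem of Csik\'os. We need it for arbitrary compact sets and every coefficient
field, and we prove it in that generality.

\section{Background}

We fix the sampling model and list the standard results that the proofs use.

\subsection{Persistent Homology}

Homology has coefficients in an arbitrary field $\F$. We write $W^r$ for the open
$r$-neighborhood of a Euclidean set $W$, $d_H$ for Hausdorff distance, and
$\omega_d$ for the volume of the unit ball of $\R^d$.

\begin{definition}[Filtrations]
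For a finite Euclidean set $\sigma$, let $F(\sigma)$ be its diameter
(Vietoris--Rips case) or the radius of its smallest enclosing ball (\v{C}ech case).
The complex $K_r(W)$ consists of the finite nonempty $\sigma\subset W$ with
$F(\sigma)<r$. For compact $W$, the persistence diagram of $r\mapsto H_q(K_r(W))$ is
denoted by $D(W)$. As in \cite{source}, the infinite bar in degree $0$ is cut at
$\diam W$.
\end{definition}

Throughout, $M\subset\R^n$ is a compact real-analytic submanifold without boundary,
possibly disconnected, of dimension $d\ge2$. The degree satisfies $q\in\{0,1\}$ in
the Vietoris--Rips case and $0\le q\le d-1$ in the \v{C}ech case. We assume that
$D(M)$ has at least one bar. The sample $X_N$ consists of $N$ independent points
with a continuous density $f$ on $M$, and $\rho=\min f>0$. ``With high
probability'' means with probability tending to one.

\begin{enumerate}
\item[(F1)] If a map $\pi$ moves points by at most $s$, then
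$F(\sigma\cup\pi\sigma)\le F(\sigma)+2s$. Thus $\pi$ is simplicial, and contiguous
to the inclusion, once the scale is increased by $2s$. The bottleneck distance
between $D(W)$ and $D(W')$ is at most $2d_H(W,W')$~\cite{cso}.
\item[(F2)] In the \v{C}ech case, $H_*(K_r(W))\cong H_*(W^r)$ compatibly with
inclusions, by the nerve theorem. In both cases $K_r(\R^d)$ is contractible; see
\cite{hausmann} for Vietoris--Rips.
\item[(F3)] For fixed $\eta>0$ and small $r$, the map
$H_j(K_r(M))\to H_j(K_{(1+\eta)r}(M))$ has rank at most $\dim H_j(M)$. In the
\v{C}ech case, $M^r$ is a tubular neighborhood. In the Vietoris--Rips case, the map
factors through the complex of the geodesic metric at scale $(1+\eta)r$, which is
homotopy equivalent to $M$ by Hausmann's theorem~\cite{hausmann}.
\item[(F4)] Submodules and quotients of a persistence module with $s<\infty$ bars
have at most $s$ bars~\cite{bl}.
\item[(F5)] A continuous subanalytic function on a compact subanalytic set can be
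triangulated~\cite{shiota}, so its sublevel barcodes are finite. This applies to
$|x-y|^2$ on $M\times M$, and to $\dist(\cdot,M)$ on a large ball. In particular the
\v{C}ech diagram of $M$ is finite.
\end{enumerate}

\subsection{Persistent Entropy}

\begin{definition}[Truncated persistent entropy]
A finite diagram $D$ with lifetimes $\ell_i$ has weights $p_i=\ell_i/\sum_j\ell_j$
and entropy $\PE(D)=-\sum_ip_i\log p_i$. The diagram $D^{>\beta}$ retains the bars
with $\ell_i>\beta$.
\end{definition}

In the terminology of \cite{source}, for parameters $(c,m,k,S)$ with $k<m$, a
diagram is \emph{dispersed} if $m$ of its weights are at least $c$. It is
\emph{condensed} if it has at most $S$ bars and its $k$ largest weights add up to
more than $1-c$. Theorem~1 of \cite{source} bounds the entropy difference between
such diagrams from below by an explicit quantity $\Delta(c,m,k,S)$. When $S=k$,
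its formula gives
\begin{equation}\label{eq:Delta}
\Delta(c,m,k,k)\ge(m-1)\,c\log(1/c)-\log k .
\end{equation}

\section{The truncation threshold of persistent entropy}

A long noise bar requires a region that the sample happens to miss. The probability
of missing a region is determined by its volume, which suggests the following
definition.

\begin{definition}[Hole constant]
A bounded Borel set $U\subset\R^d$ is a \emph{hole of depth $\ell$} if, for some
$a>0$, the map
\[
\widetilde H_q\bigl(K_a(\R^d\setminus U)\bigr)\longrightarrow
\widetilde H_q\bigl(K_{a+\ell}(\R^d\setminus U)\bigr)
\]
is nonzero. The \emph{hole constant} $\kappa$ is the infimum of the volumes of holes
of depth $1$. We write $\kR_{d,q}$ or $\kC_{d,q}$ to specify the filtration.
\end{definition}

By scaling, the infimum for depth $\ell$ is $\kappa\ell^d$. We show in
Section~\ref{sec:constant}, independently of the results below, that
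$0<\kappa<\infty$.

\begin{remark}[\textbf{Localization}]\label{rmk:local}
For $U\subset W$ put $L_r(W,U)=H_{q+1}(K_r(W),K_r(W\setminus U))$. By (F2), the
boundary map identifies $L_r(\R^d,U)$ with $\widetilde H_q(K_r(\R^d\setminus U))$.
The relative chain complex is spanned by the simplices with a vertex in $U$, and
these have diameter less than $2r$. This has two consequences.
\begin{enumerate}
\item[(a)] If the sets $U_i$ are at mutual distance at least $2r$, then
$L_r(W,\bigcup_iU_i)=\bigoplus_iL_r(W,U_i)$.
\item[(b)] Let $\beta\to0$ and $r=O(\beta)$, and let $U\subset M$ lie within
$O(\beta)$ of $x\in M$. Within distance $O(\beta)$ of $x$, orthogonal projection to
the affine tangent space is a chart that moves points by $O(\beta^2)$ and has
Jacobian in $[1-o(1),1]$. Let $U'$ be the image of $U$. The chart and its inverse
induce maps between $L_r(M,U)$ and $L_r(\R^d,U')$, each increasing the scale by
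$o(\beta)$, whose composites are the maps induced by inclusion. These estimates are
uniform in $x$.
\end{enumerate}
\end{remark}

\begin{theorem}[Sharp truncation threshold]\label{thm:main}
The diagram $D(M)$ is finite. Let $\beta_N\ge0$ tend to zero, and suppose that
\[
\tau_N:=\frac{\kappa\rho N\beta_N^d}{\log N}\longrightarrow\tau\in[0,\infty].
\]
Let $D_N=D(X_N)^{>\beta_N}$, and let $S_N$ be its number of bars.
\begin{enumerate}
\item[(i)] If $0<\tau<1-1/d$, then $\PE(D_N)/\log N\to1-\tau$ in probability. If
$\tau=0$, then for every $\eta>0$ we have $\PE(D_N)\ge(1-\eta)\log N$ with high
probability.
\item[(ii)] If $\tau>1-1/d$, then $\PE(D_N)\to\PE(D(M))$ in probability.
\item[(iii)] If $0<\tau\le1$, then $\log S_N/\log N\to1-\tau$ in probability. If
$\tau>1$, then with high probability $S_N$ is at most a constant depending on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Few long bars are born late.}

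We claim that there is $C=C(M)$ with the following property. If $\varepsilon$ is
small and $X\subset M$ is finite with $d_H(X,M)\le\varepsilon$, then at most $C$
points $(b,b')$ of $D(X)$ satisfy
\begin{equation}\label{eq:late}
b\ge C\varepsilon\qquad\text{and}\qquad b'^2-b^2>C\varepsilon^2 .
\end{equation}
This is trivial for $q=0$, so let $q\ge1$. Index all modules by the squared scale
$s=r^2$. The image of the shift morphism $V_s\to V_{s+\delta}$ has one bar for each
bar of $V$ longer than $\delta$. By (F4), it suffices to exhibit this image, for
some $\delta=O(\varepsilon^2)$, as a subquotient of a module with a bounded number
of bars.

\emph{\v{C}ech case.} We use the quadratic estimate of \cite[Lemma~2.2]{acd}. Let
$y\in M$ be nearest to $z\in\R^n$, with $|z-y|\le\diam M$, and take $x\in X$ within
$\varepsilon$ of $y$. The vector $z-y$ is normal to $M$ at $y$, and the normal part
of $x-y$ is $O(\varepsilon^2)$. Hence $|z-x|^2\le|z-y|^2+\delta$ with
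$\delta=O(\varepsilon^2)$. It follows that
$X^r\subset M^r\subset X^{\sqrt{r^2+\delta}}$ for $r\le\diam M$, and for larger $r$
the homology vanishes. So the shift factors through the module of $M$, which has
finitely many bars by (F5).

\emph{Vietoris--Rips case, $q=1$.} Put $g(x,y)=|x-y|^2$ on $M\times M$ and
$a=5\varepsilon$. Let $G_s$ be the graph on $\{(x,y)\in X^2:g(x,y)<s\}$ in which two
pairs are adjacent if they agree in one coordinate and differ by less than $a$ in
the other. For $r\ge a$, sending $(x,y)$ to the oriented edge $[x,y]$, or to zero if
$x=y$, defines a surjection
\[
H_0(G_{r^2})\longrightarrow H_1\bigl(K_r(X),K_a(X)\bigr).
\]
Indeed, every edge is a relative cycle, and adjacent pairs span a simplex whose
remaining edge lies in $K_a(X)$. The target contains the cokernel of
$H_1(K_a(X))\to H_1(K_r(X))$, which carries all bars born after $a$. By (F5), it
therefore suffices to factor an $O(\varepsilon^2)$-shift of $H_0(G_s)$ through the
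degree $0$ sublevel module of $g$.

Adjacent pairs are joined in $M\times M$ by a geodesic of length $O(\varepsilon)$,
along which $g$ has bounded second derivative. This gives a morphism
$H_0(G_s)\to H_0(\{g<s+O(\varepsilon^2)\})$.

For the opposite direction, let $(x,y)\in M^2$, and let $w$ be the component of
$x-y$ tangent to $M$ at $x$. Follow a geodesic from $x$ for length $\varepsilon$ in
the direction $-w$ (any direction if $w=0$), and choose $x^*\in X$ within
$\varepsilon$ of its endpoint. Then $|x^*-x|\le2\varepsilon$ and
\[
(x-y)\cdot(x^*-x)\le-\varepsilon|w|+\varepsilon|w|+O(\varepsilon^2)=O(\varepsilon^2).
\]
Choose $y^*$ symmetrically. For $(x,y)\in X^2$ take instead $(x^*,y^*)=(x,y)$, which
obeys the same bounds. Suppose $(x_1,y_1)$ is within $\varepsilon^2$ of $(x,y)$.
Expanding the square shows that $g\le g(x,y)+O(\varepsilon^2)$ at each of
$(x^*,y^*)$, $(x_1^*,y^*)$ and $(x_1^*,y_1^*)$, and consecutive pairs in this list
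are equal or adjacent. Subdividing paths, we obtain a morphism
$H_0(\{g<s\})\to H_0(G_{s+O(\varepsilon^2)})$. The composite of the two morphisms is
the shift, which proves the claim.

\medskip\noindent\textbf{Step 2: Signal and noise.}

Finiteness of $D(M)$ needs proof only for Vietoris--Rips with $q=1$. At most
$\dim H_1(M)$ bars are born at $0$, by (F3). By (F1), any finite set of bars with
positive birth is matched, for small $\varepsilon$, to bars of $D(X)$ satisfying
\eqref{eq:late}. So at most $C$ bars have positive birth.

From now on let $\varepsilon=C_0(\log N/N)^{1/d}$, and write $X=X_N$ and
$\beta=\beta_N$. A union bound over an $\varepsilon/2$-net shows that
$d_H(X,M)<\varepsilon$ with high probability if $C_0=C_0(M,f)$ is large. On this
event, (F1) splits $D(X)$ into $\#D(M)$ \emph{signal bars}, whose lifetimes are
within $4\varepsilon$ of those of $D(M)$, and \emph{noise bars}, of lifetime at most
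$4\varepsilon$. For large $N$ all signal bars survive truncation. Let $\nu$ be the
number of noise bars longer than $\beta$, so that $S_N=\#D(M)+\nu$.

In Steps 3 and 4 we assume $0<\tau<\infty$, so $\beta$ and $\varepsilon$ have the
same order. We fix a small $\eta\in(0,1/5)$, on which implied constants may depend.

\medskip\noindent\textbf{Step 3: Upper bound on the number of noise bars.}

By Step 1 there is a constant $R$ such that all but $C$ of the bars counted by $\nu$
are born before $R\beta$. Group these early bars by the least multiple $a$ of
$\eta\beta$ that exceeds their birth. There are $O(1)$ groups. Fix one, put
$b=a+(1-3\eta)\beta$, and let $E\subset H_q(K_a(X))$ be spanned by the generators of
its bars. Then $E$ injects into $H_q(K_{b+2\eta\beta}(X))$ and vanishes in
$H_q(K_{a+4\varepsilon}(X))$.

Since $D(M)$ is finite, the rank of $H_q(K_r(M))\to H_q(K_{r'}(M))$ is the same for
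all small $0<r<r'$. Every class at scale $r$ comes from a smaller scale, so these
maps are injective. Consequently $E$ already vanishes in $H_q(K_a(M))$.

Partition $M$ into the Voronoi cells of a maximal $\eta\beta/2$-separated set for
the geodesic metric. There are $O(\beta^{-d})$ cells. Each has diameter at most
$\eta\beta$ and volume of order $\beta^d$, and a ball of radius $O(\beta)$ meets
$O(1)$ of them. Let $V$ be the union of the cells containing no sample point. There
is a retraction $M\setminus V\to X$ that moves points by at most $\eta\beta$, so $E$
injects into $H_q(K_b(M\setminus V))$. By exactness, the image of $E$ in
$H_q(K_a(M\setminus V))$ comes from $L_a(M,V)$. Therefore
\begin{equation}\label{eq:rank}
\dim E\le\rank\bigl(L_a(M,V)\to L_b(M,V)\bigr).
\end{equation}

Call two cells neighbors if their distance is at most $2(R+2)\beta$, and split $V$
into connected clusters of empty cells. By Remark~\ref{rmk:local}(a), the rank in
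\eqref{eq:rank} is the sum of the ranks for the clusters. Call a cluster $U$
\emph{heavy} if
\[
\vol U\ge v:=\kappa(1-4\eta)^d\beta^d .
\]
A cluster that is not heavy has $O(1)$ cells and diameter $O(\beta)$. Its rank is
zero, since otherwise Remark~\ref{rmk:local}(b) would produce a hole of depth
$(1-4\eta)\beta$ and volume less than $v$.

For a heavy cluster $U$, send each point of $M$ to the center of its cell. This map
preserves $U$ and its complement, and $b\ge a+2\eta\beta$. By (F1),
$L_a(M,U)\to L_b(M,U)$ factors through the relative homology of the complex on the
centers. Each center lies in $O(1)$ simplices of that complex, so the rank is at
most a constant times the number of cells of $U$.

Every cell of a heavy cluster belongs to a connected family of $O(1)$ empty cells
with total volume at least $v$. There are $O(\beta^{-d})=O(N)$ candidate families,
and each is empty with probability at most $e^{-N\rho v}=N^{-(1-4\eta)^d\tau_N}$.
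By Markov's inequality, with high probability,
\begin{equation}\label{eq:upper}
\nu\le C+N^{1-(1-4\eta)^d\tau+\eta}.
\end{equation}

\medskip\noindent\textbf{Step 4: Lower bound on the number of noise bars.}

Let $\tau<1$, and take $\eta$ so small that
$\tau':=(1+\eta)(1+10\eta)^d\tau<1-\eta$. As in \cite{bks,ch}, we look for many
copies of one configuration. Choose a hole $U_0$ of depth $1+9\eta$ and volume less
than $\kappa(1+10\eta)^d$. There are $a>0$ and a finite chain $\gamma$ of
$K_a(\R^d)$ whose boundary $z$ is a $q$-cycle of $K_a(\R^d\setminus U_0)$ that does
not bound in $K_{a+1+9\eta}(\R^d\setminus U_0)$.

Obtain $U$ from $U_0$ by deleting the open $\eta$-balls around the vertices of $z$.
By (F1), $z$ does not bound in $K_{a+1+7\eta}(\R^d\setminus U)$. The same holds for
any cycle obtained by moving the vertices of $z$ within these balls, since such a
cycle is homologous to $z$ in $K_{a+2\eta}(\R^d\setminus U)$.

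In an open subset of $M$ on which $f<(1+\eta)\rho$, choose order $\beta^{-d}$ sites,
separated from each other and from the boundary of the subset by a large multiple of
$\beta$. At site $i$, transport $U$ and the balls to $M$ by the tangent chart scaled
by $\beta$, and let $U_i$ be the copy of $U$. Call the site \emph{good} if the
sample misses $U_i$ and meets the copy of every ball. For a Poisson sample of
intensity $Nf$, the sites are good independently, each with probability at least
$N^{-\tau'-o(1)}$. By Chernoff's bound, there are at least $N^{1-\tau'-\eta}$ good
sites, except with probability smaller than every power of $N$. Conditioning on
having exactly $N$ points multiplies this probability by $O(\sqrt N)$, so the
conclusion holds for $X$ too.

Set $r=(a+3\eta)\beta$, $r'=(a+1+5\eta)\beta$ and $r''=(a+1+6\eta)\beta$. At each
good site, transport $\gamma$ to $M$ and move the vertices of $z$ to sample points
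in their balls. This gives a chain $\gamma_i$ of $K_r(M)$ whose boundary $z_i$ lies
in $K_r(X)$. By Remark~\ref{rmk:local}(b), $[\gamma_i]\ne0$ in $L_{r''}(M,U_i)$. By
Remark~\ref{rmk:local}(a), these classes are independent in
$L_{r''}(M,\bigcup U_i)$, the union being over good sites.

Suppose that $\sum\lambda_iz_i=\partial\xi$ in $K_{r'}(X)$. Then
$\sum\lambda_i\gamma_i-\xi$ is a cycle of $K_{r'}(M)$, and its image in
$L_{r''}(M,\bigcup U_i)$ is $\sum\lambda_i[\gamma_i]$. By (F3), such vectors
$(\lambda_i)$ form a space of dimension at most $\dim H_{q+1}(M)$. Hence the rank of
$H_q(K_r(X))\to H_q(K_{r'}(X))$ is at least the number of good sites minus a
constant. Since $r'-r>\beta$, with high probability
\begin{equation}\label{eq:lower}
\nu\ge N^{1-\tau'-\eta}-O(1).
\end{equation}
As $\eta$ is arbitrarily small, \eqref{eq:upper} and \eqref{eq:lower} prove (iii)
for finite $\tau$. The case $\tau=\infty$ follows because $\nu$ is nonincreasing in
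$\beta$.

\medskip\noindent\textbf{Step 5: Entropy.}

Let $\Lambda$ be the total lifetime of the retained noise bars, and let $w$ be its
share of the total lifetime of $D_N$. The total signal lifetime converges to a
positive constant. The grouping rule for Shannon entropy gives
\begin{equation}\label{eq:group}
\PE(D_N)=h(w)+(1-w)H_{\mathrm{signal}}+wH_{\mathrm{noise}},
\end{equation}
where $h$ is the binary entropy and $H_{\mathrm{signal}}\to\PE(D(M))$. If $\nu=0$
the last term is absent. Otherwise each of the $\nu$ noise weights is at most
$4\varepsilon/\Lambda$, so
\begin{equation}\label{eq:noise}
\log\frac{\Lambda}{4\varepsilon}\le H_{\mathrm{noise}}\le\log\nu,
\qquad \nu\beta\le\Lambda\le4\nu\varepsilon .
\end{equation}

If $\tau>1-1/d$, then (iii) and \eqref{eq:noise} show that, with high probability,
$w$ is bounded by a negative power of $N$ and $H_{\mathrm{noise}}\le\log N$. This
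proves (ii). If $0<\tau<1-1/d$, then $\Lambda=N^{1-1/d-\tau+o(1)}$ in probability.
Thus $w\to1$ and $H_{\mathrm{noise}}=\log\nu+O(1)$, which proves the first part of
(i). If $\tau=0$, monotonicity of $\Lambda$ in $\beta$ gives
$\Lambda\ge N^{1-1/d-o(1)}$, and the lower bound in \eqref{eq:noise} finishes the
proof.
\end{proof}

\begin{remark}[\textbf{Why there are two thresholds}]
The size of the diagram depends on the number of noise bars, about $N^{1-\tau}$. Its
entropy depends on their total length, which is smaller by a factor of about
$N^{1/d}$. When that length first exceeds the signal, it is already spread over
$N^{1/d+o(1)}$ comparable bars. The limit of $\PE/\log N$ therefore jumps from $0$
to $1/d$.
\end{remark}

We now compare two phases. Let $M^-$ and $M^+$ be $d$-manifolds as above, with
minimum densities $\rho^\pm$ and samples $X_N^\pm$. Suppose that
\[
\PE(D(M^-))-\PE(D(M^+))\ge\Delta>0 .
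\]
By \cite[Theorem~1]{source}, this holds with $\Delta=\Delta(c,m,k,S)$ when that
quantity is positive, $D(M^-)$ is dispersed and $D(M^+)$ is condensed.

\begin{corollary}[Exact range of the entropy gap]\label{cor:gap}
For $t>0$ put
\[
\beta_N=\Bigl(\frac{t\log N}{N}\Bigr)^{1/d},\qquad
t^*=\frac{d-1}{d\,\kappa\rho^+},\qquad
\Delta_N=\PE\bigl(D(X_N^-)^{>\beta_N}\bigr)-\PE\bigl(D(X_N^+)^{>\beta_N}\bigr).
\]
\begin{enumerate}
\item[(a)] If $t>t^*$, then for every $\eta>0$ we have $\Delta_N\ge\Delta-\eta$ with
high probability, whatever the value of $\rho^-$.
\item[(b)] If $t<t^*$ and $\rho^->\rho^+$, then there is $c_0>0$ such that
$\Delta_N\le-c_0\log N$ with high probability.
\end{enumerate}
The condition $\rho^->\rho^+$ can always be met by shrinking $M^-$, which leaves
the weights of $D(M^-)$ unchanged.
\end{corollary}

\begin{proof}
(a) The entropy for $M^+$ converges by Theorem~\ref{thm:main}(ii). For $M^-$, use
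\eqref{eq:group}. If $\Lambda\le\sqrt\varepsilon$, then $w=o(1)$. Otherwise
\eqref{eq:noise} gives $H_{\mathrm{noise}}\ge H_{\mathrm{signal}}$ for large $N$. In
both cases the entropy is at least $\PE(D(M^-))-o(1)$.

(b) Put $\tau^\pm=\kappa\rho^\pm t$. The entropy for $M^+$ is
$(1-\tau^++o(1))\log N$. The entropy for $M^-$ is at most the logarithm of the
number of bars, which is $(\max\{1-\tau^-,0\}+o(1))\log N$. The first coefficient is
strictly larger.
\end{proof}

\begin{corollary}[A certified transition with no change of shape]\label{cor:dilation}
Let $\beta_N$ be as in Corollary~\ref{cor:gap}. For $\lambda>0$ put
$D_N(\lambda)=D(\lambda X_N)^{>\beta_N}$, and let $\lambda_0=(\kappa\rho t)^{1/d}$
and $\lambda_c=(\frac d{d-1})^{1/d}\lambda_0$. Then, in probability,
\[
\frac{\PE(D_N(\lambda))}{\log N}\longrightarrow
\begin{cases}0,&\lambda<\lambda_c,\\ 1-(\lambda_0/\lambda)^d,&\lambda>\lambda_c.\end{cases}
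\]
Moreover, fix $\lambda^+<\lambda_0$ and $\lambda^->\lambda_c$. There is $c_0>0$ such
that, with high probability, $D_N(\lambda^-)$ is dispersed and $D_N(\lambda^+)$ is
condensed for parameters satisfying $\Delta(c,m,k,S)\ge c_0\log N$. As in the
numerical procedure of \cite{source}, these parameters depend on the data.
\end{corollary}

\begin{proof}
Dilation replaces $\rho$ by $\rho\lambda^{-d}$, so $\tau=(\lambda_0/\lambda)^d$ and
the limit follows from Theorem~\ref{thm:main}. Let $k=S$ be the constant bound on
the size of $D_N(\lambda^+)$ given by part (iii). Let $m$ be the size of
$D_N(\lambda^-)$ and $c$ its least weight. Both conditions then hold, and
$m\ge N^{1/d}$ with high probability. The total lifetime of $D_N(\lambda^-)$ is
$O(m\beta_N)$, so $mc$ is bounded below. Since $c\le1/m$, the claim follows from
\eqref{eq:Delta}.
\end{proof}

\section{Evaluation of the hole constant}\label{sec:constant}

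To make the threshold explicit we must find the cheapest hole. We first prove a
geometric inequality, and then apply it to each filtration.

\subsection{Neighborhoods of linked sets}

In this section $k=d-1-q$. Let $\mathbb S^k$ be the unit sphere of
$\R^{k+1}\times\{0\}\subset\R^d$, and let $V_{d,q}(r)$ be the volume of its
$r$-neighborhood. We write $\mathbb B$ for the closed unit ball of $\R^d$, and
$\mathbb B(x,r)$ for open balls. For $q\ge1$, polar coordinates on
$\R^{k+1}\times\R^q$ give
\begin{equation}\label{eq:V}
V_{d,q}(r)=d\,\omega_d\int_0^{\pi/2}w_r\,d\mu,\qquad
w_r(\theta)=\int_0^\infty\mathbf 1\{s^2-2s\cos\theta+1<r^2\}\,s^{d-1}\,ds,
\end{equation}
where $\mu$ is the probability measure proportional to
$\cos^k\theta\,\sin^{q-1}\theta\,d\theta$. The function $w_r$ is nonincreasing, and
$V_{d,q}$ is continuous.

\begin{theorem}[Volume inequality for linked sets]\label{thm:tube}
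Let $0\le q\le d-2$, and let $A,B\subset\R^d$ be compact with $\dist(A,B)\ge1$.
Suppose that $\widetilde H_q(B;\F)\to\widetilde H_q(\R^d\setminus A;\F)$ is nonzero
in singular homology for some field $\F$. Then $\vol(A^r)\ge V_{d,q}(r)$ for every
$r>0$.
\end{theorem}

The proof cuts $\R^d$ into thin cones with a common apex in $B$, so that a
distinguished ray of every cone meets $A$. This is Gromov's partition
method~\cite{gromov03}, and Steps 2 and 3 adapt arguments developed in
\cite{gromov03,memarian,klartag,ak}. Partitions into an odd prime number of parts
were used by Karasev and Volovikov~\cite{kv}.

\begin{proof}
\textbf{Step 1: Reductions.}

If $q=0$, some $b\in B$ lies in a bounded component of $\R^d\setminus A$. Every ray
from $b$ then meets $A$ at a distance $s\ge1$, and $A^r$ contains the part of the
ray within $r$ of that point. The integral of $t^{d-1}$ over this part is least when
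$s=1$, which gives the result. Assume from now on that $q\ge1$.

By universal coefficients we may take $\F$ to be a prime field. The case
$\F=\mathbb Q$ follows from the finite ones. Indeed, cover $A$ by finitely many
closed cubes of diameter less than $\delta$, each meeting $A$, and call their union
$A_1$. Some integral cycle in $B$ has infinite order in the finitely generated group
$H_q(\R^d\setminus A_1;\mathbb Z)$, so it is nonzero modulo a large prime. Since
$\dist(A_1,B)\ge1-\delta$ and $A_1^{r-\delta}\subset A^r$, we may rescale and let
$\delta\to0$. So let $\F=\F_p$.

\medskip\noindent\textbf{Step 2: Balls in thin cones.}

Let $C$ be a closed convex cone with nonempty interior. Let $P$ be the orthogonal
projection to a $(q+1)$-dimensional subspace $E$, and suppose that
$|x-Px|\le\delta|x|$ on $C$, where $\delta\le1/2$ and $r':=r-2\delta(r+2)>0$. We
claim that some unit vector $x_0$ in the interior of $C$ satisfies
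\begin{equation}\label{eq:cone}
\vol\bigl(C\cap\mathbb B(x_0,r)\bigr)\ge
\frac{V_{d,q}(r')}{\omega_d}\,\vol(C\cap\mathbb B).
\end{equation}

For $y\in E$, let $\varphi(y)$ be the $k$-volume of $C\cap P^{-1}(y)$. This function
is finite, upper semicontinuous and $k$-homogeneous. Let $u$ maximize it on the unit
sphere of $E$. By Brunn's theorem, $\psi=(\varphi/\varphi(u))^{1/k}$ is concave on
$PC$. For $y\in PC$ and $t>0$ we thus have
$1+t\psi(y)\le\psi(u+ty)\le|u+ty|$, and letting $t\to0$ gives $\psi(y)\le y\cdot u$.

Hence $\varphi$ vanishes where $y\cdot u\le0$. Also, for a unit vector $v\in E$
orthogonal to $u$, the function $t\mapsto\psi(u+tv)$ on $[0,\infty)$ is maximal at
$0$, concave on an initial interval, and zero afterwards. It is therefore
nonincreasing, and we can write
\[
\varphi\bigl(s(u\cos\theta+v\sin\theta)\bigr)=s^k\cos^k\theta\;h_v(\theta),
\qquad 0\le\theta<\pi/2,
\]
with $h_v$ nonincreasing. Chebyshev's integral inequality gives
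$\int w_{r'}h_v\,d\mu\ge\int w_{r'}\,d\mu\int h_v\,d\mu$. The volume element of $E$
is $s^q\sin^{q-1}\theta\,ds\,d\theta\,dv$, so integrating over $v$ and using
\eqref{eq:V} yields
\[
\int_{|y-u|<r'}\varphi\ \ge\ \frac{V_{d,q}(r')}{\omega_d}\int_{|y|\le1}\varphi
\ \ge\ \frac{V_{d,q}(r')}{\omega_d}\,\vol(C\cap\mathbb B).
\]
Normalize a point of $C\cap P^{-1}(u)$ and perturb it, to obtain a unit vector $x_0$
interior to $C$ with $|x_0-u|<2\delta$. If $x\in C$ and $|Px-u|<r'$, then
$|x|\le2(1+r)$, so $|x-x_0|<2\delta(1+r)+r'+2\delta=r$. This proves \eqref{eq:cone}.

\medskip\noindent\textbf{Step 3: Repeated cuts make cones thin.}

Given $\delta>0$, we construct $(q+2)$-dimensional subspaces $E_1,\dots,E_J$ with
the following property. Let $C_0=\R^d$ and $C_i=C_{i-1}\cap\Gamma_i$, where
$\Gamma_i$ is a closed convex cone invariant under translation by $E_i^\perp$. If
$Q_i=C_i\cap\mathbb B$ has volume $p^{-i}\omega_d$ for all $i$, then $C_J$ satisfies
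the thinness hypothesis of Step 2.

Choose a finite family of $(q+2)$-dimensional subspaces such that every subspace of
that dimension projects onto some member with Jacobian at least $1/2$. Let
$E_1,\dots,E_J$ list each member many times. Write $P_E$ for the projection to a
member $E$. The Rogers--Shephard inequality~\cite{rs} states that, for a convex body
$Q$, the volume of $P_EQ$ times the largest volume of a fiber of $P_E|_Q$ is at most
$\binom d{q+2}\vol Q$. When $E_i=E$, the set $Q_{i-1}\setminus Q_i$ has at least half
the volume of $Q_{i-1}$, and it projects into $P_EQ_{i-1}\setminus P_EQ_i$. Therefore
\[
\vol(P_EQ_i)\le(1-2^{-d-1})\vol(P_EQ_{i-1}).
\]
With enough repetitions, $\vol(P_EQ_J)<\delta^{q+2}/(2(q+2)!)$ for every member $E$.

Suppose $Q_J$ were not within $\delta$ of any $(q+1)$-dimensional subspace. We could
then choose $q+2$ of its points, each farther than $\delta$ from the span of the
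previous ones. Together with $0$ they would span a simplex of volume greater than
$\delta^{q+2}/(q+2)!$, contradicting the bound on projections.

\medskip\noindent\textbf{Step 4: A Borsuk--Ulam statement with parameters.}

Let $G=\mathbb Z/p$, and let $e\in H^{p-1}(BG)$ be the mod $p$ Euler class of the
representation $\R^p/\R(1,\dots,1)$. We use two known facts.

The first concerns the space of $p$-tuples of distinct vectors in $\R^{q+2}$, on
which $G$ acts freely by cyclic shifts. The class $e^{q+1}$ is nonzero on its
quotient \cite[Lemma~3.4]{kv}. Since homology classes have compact support, we may
fix a compact invariant semialgebraic subset $\Sigma$ with $e^{q+1}\ne0$ on
$\Sigma/G$.

The second is Steenrod's external power \cite[Chapter~VII]{se}. For $O\subset\Omega$
open, it assigns to $\alpha\in H^q(\Omega,O)$, naturally, a class
$\mathcal P\alpha\in H_G^{pq}(\Omega^p,O_p)$, where $O_p$ consists of the tuples with
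some coordinate in $O$. In the absolute case, the restriction of $\mathcal P\alpha$
to the diagonal lies in $H^{pq}(\Omega\times BG)$, and its component of bidegree
$(q,(p-1)q)$ is a nonzero scalar multiple of $\alpha\times e^q$.

Now let $Y$ be a compact metric space and $\alpha\in H^q(Y)$. Let
$h:Y\times\Sigma\to\R$ be continuous, and let $T\subset Y\times\Sigma$ be a closed
set outside which the pullback of $\alpha$ vanishes. We claim that $\alpha$ vanishes
outside the closed set
\begin{equation}\label{eq:Tprime}
T'=\{y\in Y:\ \text{for some }v\in\Sigma,\ \{y\}\times Gv\subset T
\text{ and $h$ is constant on }\{y\}\times Gv\}.
\end{equation}

Put $Y'=Y\setminus T'$, $\Omega=Y'\times\Sigma$ and $O=\Omega\setminus T$. Lift the
pullback of $\alpha$ to $H^q(\Omega,O)$, and pull back its external power by the
orbit map $\Omega\to\Omega^p$. We obtain a class $\xi\in H^{pq}(Y'\times\Sigma/G)$
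that vanishes on the open set $GO/G$. The orbit map followed by projection to
$(Y')^p$ lands in the diagonal. By naturality, the $(q,(p-1)q)$ component of $\xi$
is therefore a nonzero multiple of $\alpha|_{Y'}\times e^q$.

On the open set of orbits along which $h$ is not constant, $h$ defines a nowhere
zero section of the bundle associated with $\R^p/\R(1,\dots,1)$, so $e$ vanishes
there. By the definition of $T'$, these two open sets cover $\Omega/G$. Hence
$\xi e=0$, and so $\alpha|_{Y'}\times e^{q+1}=0$. The K\"unneth formula gives
$\alpha|_{Y'}=0$, as claimed.

\medskip\noindent\textbf{Step 5: The partition.}

Fix $V'<V_{d,q}(r)$, take $\delta$ so small that $V_{d,q}(r')>V'$, and choose
$E_1,\dots,E_J$ as in Step 3. Let $\Sigma_i\subset E_i^p$ be a copy of $\Sigma$, and
put $\Pi=\Sigma_1\times\dots\times\Sigma_J$. For
$v_i=(v_i^1,\dots,v_i^p)\in\Sigma_i$, define
\[
\Gamma(v_i)=\{x\in\R^d:\ x\cdot v_i^1\ge x\cdot v_i^j\text{ for all }j\}.
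\]
The $p$ cones $\Gamma(gv_i)$, $g\in G$, partition $\R^d$ up to null sets. The
functions
$h_i(v_1,\dots,v_i)=\vol(\mathbb B\cap\Gamma(v_1)\cap\dots\cap\Gamma(v_i))$ are
continuous. For $v\in\Pi$ put $C(v)=\bigcap_i\Gamma(v_i)$. Let $Z\subset\Pi$ be the
closed set on which $h_i=p^{-i}\omega_d$ for all $i$.

For $v\in Z$, let $\Phi(v)$ be the set of $x\in\mathbb B$ such that
\begin{equation}\label{eq:select}
x\cdot(v_i^1-v_i^j)>0\ \text{ for all $i$ and all $j\ne1$},\qquad
\vol\bigl(C(v)\cap\mathbb B(x,r)\bigr)>p^{-J}V'.
\end{equation}
This set is nonempty by Steps 2 and 3. It is convex, because the volume in
\eqref{eq:select} is a log-concave function of $x$. For $v\notin Z$, let
$\Phi(v)=\{x\in\mathbb B:x\cdot(v_1^1-v_1^2)>0\}$. For each $x\in\mathbb B$, the set
$\{v:x\in\Phi(v)\}$ is open: it is the union of the set where \eqref{eq:select}
holds and the set $\{v\notin Z:x\cdot(v_1^1-v_1^2)>0\}$. A partition of unity now
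gives a continuous map $u$ on $\Pi$ with $u(v)\in\Phi(v)$. In particular $u$ never
vanishes.

Choose $\alpha\in H^q(\R^d\setminus A)$ with nonzero restriction to $B$, and
consider the closed set
\[
T_J=\{(b,v)\in B\times\Pi:\ b+tu(v)\in A\text{ for some }t\ge0\}.
\]
Outside $T_J$, sliding along the rays deforms the map $(b,v)\mapsto b$, within
$\R^d\setminus A$, into the complement of a large ball. That complement has $H^q=0$,
since $0<q<d-1$. So the pullback of $\alpha$ vanishes outside $T_J$.

Apply \eqref{eq:Tprime} successively with $h_J,\dots,h_1$. This gives closed sets
$T_i\subset B\times\Sigma_1\times\dots\times\Sigma_i$ outside which the pullback of
$\alpha$ vanishes. Since $\alpha|_B\ne0$, there is a point $b\in T_0$. Unwinding
\eqref{eq:Tprime} from $b$, we obtain $p^J$ elements $v\in Z$ such that
$(b,v)\in T_J$ and the cones $C(v)$ partition $\R^d$ up to null sets.

For each of them, $b+tu(v)\in A$ for some $t$. We have $t\ge1$, because
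$\dist(A,B)\ge1\ge|u(v)|$. Translation by $(t-1)u(v)$ maps $C(v)$ into itself, so
\[
\vol\bigl(A^r\cap(b+C(v))\bigr)\ge\vol\bigl(C(v)\cap\mathbb B(tu(v),r)\bigr)
\ge\vol\bigl(C(v)\cap\mathbb B(u(v),r)\bigr)>p^{-J}V'.
\]
Summing gives $\vol(A^r)>V'$, and $V'<V_{d,q}(r)$ was arbitrary.
\end{proof}

\subsection{\v{C}ech filtration}

\begin{corollary}[The cheapest \v{C}ech hole]\label{cor:cech}
Over every field, $\kC_{d,d-1}=\omega_d$, and for $0\le q\le d-2$,
\[
\kC_{d,q}=V_{d,q}(1)=2^d\omega_d\,
\frac{\Gamma(d/2)\,\Gamma(d-q/2)}{\Gamma(d)\,\Gamma((d-q)/2)} .
\]
In particular $\kC_{3,1}=2\pi^2$, $\kC_{4,1}=5\pi^2$ and $\kC_{4,2}=8\pi^2/3$.
\end{corollary}

\begin{proof}
Let $U$ be a hole of depth $1$, and put $W=\R^d\setminus U$. By (F2), some reduced
singular $q$-cycle with compact support $B\subset W^a$ does not bound in $W^{a+1}$.
The set $A=\R^d\setminus W^{a+1}$ is compact and nonempty, $\dist(A,B)\ge1$, and
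$A^1\subset U$. Thus $\vol U\ge\omega_d$. For $q\le d-2$, Theorem~\ref{thm:tube}
gives $\vol U\ge V_{d,q}(1)$.

Conversely, for $q\le d-2$ let $U$ be the open $1$-neighborhood of $\mathbb S^k$.
Fix $x\in\mathbb S^k$, and take the unit $q$-sphere centered at $x$ in the normal
space of $\mathbb S^k$ at $x$. It lies in $W$. It bounds a flat disc that meets
$\mathbb S^k$ transversally and only at $x$, so the two spheres have linking number
$\pm1$. Since $W^1$ misses $\mathbb S^k$, the class of this $q$-sphere survives from
every scale $a\in(0,1)$ to scale $1$. Hence $U$ is a hole of every depth less than
$1$, and $\kC_{d,q}\le V_{d,q}(1)$ by scaling. For $q=d-1$, argue in the same way
with the open unit ball, its boundary and its center.

The closed form is immediate for $q=0$. For $q\ge1$ it follows from \eqref{eq:V} and
the beta integral, since $w_1(\theta)=(2\cos\theta)^d/d$.
\end{proof}

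\subsection{Vietoris--Rips filtration}

\begin{corollary}[Vietoris--Rips holes]\label{cor:rips}
Over every field,
\[
\kR_{d,0}=\omega_d,\qquad 2^{-d}\kC_{d,1}\le\kR_{d,1}\le3^{-d/2}\kC_{d,1}.
\]
In the plane, moreover, $\pi/4\le\kR_{2,1}\le1$.
\end{corollary}

\begin{proof}
The Vietoris--Rips complex at scale $r$ contains the \v{C}ech complex at scale
$r/2$ and has the same edges. This gives $\kR_{d,0}=2^{-d}\kC_{d,0}=\omega_d$. It
also shows that, in degree $1$, a Vietoris--Rips hole of depth $1$ is a \v{C}ech
hole of depth $1/2$, which is the lower bound.

A triangle of diameter less than $\sqrt3$ has enclosing radius less than $1$. So the
loop constructed in Corollary~\ref{cor:cech} survives to Vietoris--Rips scale
$\sqrt3$, which is the upper bound.

For $d=2$ take $U=(0,1)^2$. The nearest-point map $\R^2\setminus U\to\partial U$ is
$1$-Lipschitz. A subset of $\partial U$ of diameter less than $1$ misses one closed
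side from each opposite pair, so its convex hull misses the center. Extending
linearly, we obtain a map from $K_1(\R^2\setminus U)$ to the plane punctured at the
center, under which any fine subdivision of $\partial U$ has winding number one.
Thus $U$ is a hole of every depth less than $1$.
\end{proof}

For the degree $0$ Vietoris--Rips entropy, the critical cutoff is therefore
\[
\beta_N^*=\Bigl(\frac{d-1}{d\,\omega_d\,\rho}\cdot\frac{\log N}{N}\Bigr)^{1/d}.
\]
In degree $1$ the critical cutoff is proportional to $(\kR_{d,1})^{-1/d}$, which
Corollary~\ref{cor:rips} determines within a factor $2/\sqrt3$ in every dimension.

\section{Conclusions}

For samples from a manifold, the fixed cutoff of \cite{source} can be lowered to
$(t\log N/N)^{1/d}$ for every $t>(1-1/d)/(\kappa\rho)$, and for no smaller constant.
Just above this value the gap persists although the condensed diagram has
polynomially many bars. Just below it, the leading term of the entropy depends on
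the manifold only through its dimension and minimum sampling density.

Since the cutoff is an absolute length, truncation also removes the scale invariance
of persistent entropy. Corollary~\ref{cor:dilation} shows that a large certified gap
can come entirely from a change in density. Loftus~\cite{loftus} reported a similar
effect numerically for persistence statistics of spin models. Our theorems assume
independent points lying exactly on a manifold, so they do not decide whether this
effect occurs in the experiments of \cite{source}.

We have not treated the critical value $\tau=1-1/d$ or Vietoris--Rips degrees above
one. We also have no closed form for $\kR_{d,1}$, although the threshold defined by
it is sharp. Already in the plane the square improves on the bound $\pi/3$ obtained
from the disc, so the \v{C}ech solution does not simply carry over.

\end{document}
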